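# Asymptotic equivalence of epidemic change-point models in general causal time series and Gaussian mean shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an epidemic change in the parameter of an affine causal time series, such as an AR($\infty$), ARMA or GARCH process. The baseline parameter, the epidemic parameter and the epidemic period are unknown. The period may have any length from one observation to a fixed fraction, below one half, of the sample. The size of the change is bounded by a sequence $\delta_n$ that tends to zero arbitrarily slowly. We assume smoothness, contraction and identifiability conditions, and a noise with a known smooth density and eight moments. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to an epidemic change in the mean of independent Gaussian vectors, with a jump whose squared length is twice the Kullback–Leibler rate. We also characterize the regular choices of the jump that give equivalence. If the Kullback–Leibler rate is asymmetric at third order, no pointwise transformation of the parameter, variance-stabilizing or not, gives equivalence unless $\delta_n\sqrt{\log n}\to0$.

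## 1 Introduction

We work with affine causal processes whose parameter may vary in time. Let $(\xi_t)_{t\in\mathbb Z}$ be iid, and let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. To a *path* $\omega=(\omega_t)_{t\in\mathbb Z}$ in $\Theta$ we attach the process $X=X^\omega(\xi)$ given by
$$X_t=M_{\omega_t}(X_{t-1},X_{t-2},\dots)\,\xi_t+f_{\omega_t}(X_{t-1},X_{t-2},\dots).\tag{1.1}$$
Constant paths give the stationary class of Doukhan and Wintenberger (2008) and Bardet and Wintenberger (2009).

An *epidemic* $(\theta_1,\theta_2,I)$ is the path equal to $\theta_2$ on an interval $I\subset\{1,\dots,n\}$ and to $\theta_1$ elsewhere. Fix $\kappa\in(0,1/2)$ and a positive sequence $\delta_n\to0$, and put
$$\Omega_n=\{(\theta_1,\theta_2,I):\ \theta_1,\theta_2\in\Theta,\ \|\theta_2-\theta_1\|\le\delta_n,\ |I|\le\kappa n\}.$$
We denote by $\mathcal E_n$ the experiment of observing $(X_1,\dots,X_n)$ with unknown $\omega\in\Omega_n$. The case $\theta_1=\theta_2$ is the hypothesis of no change.

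Diop and Kengne (2021) built a quasi-likelihood test for epidemics in (1.1) and presented it as an extension of the tests for a change in the mean. They obtained its null limit, and its consistency against a fixed change lasting a fixed fraction of the sample. Much more is known for a change in the mean of independent Gaussian variables. This includes likelihood ratio tests (Yao, 1993), confidence sets (Siegmund, 1988), sharp detection thresholds (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005; Chan and Walther, 2013) and optimal localization (Verzelen et al., 2023). We ask whether the resemblance noted by Diop and Kengne extends from one statistic to the whole statistical problem.

Gaussian results are usually extended one statistic at a time, by strong approximation, and short intervals are lost in the process. Lengths must exceed $\log^3n$ in Frick et al. (2014), and a power of $n$ for the dependent data of Dette et al. (2020). Köhne and Mies (2025) remove this restriction for a Hölder-type statistic under sub-Gaussian tails.

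Asymptotic equivalence (Le Cam, 1986; Brown and Low, 1996; Nussbaum, 1996) compares all procedures at once. The closest results are those of Grama and Nussbaum (2002) for independent data, Grama and Neumann (2006) for autoregression, and Golubev et al. (2010) and Butucea et al. (2024) for Gaussian time series. They concern smooth parameter functions. In those where the parameter varies along the sample, the Gaussian mean is a variance-stabilizing transformation of it.

Under the assumptions of Section 2, we prove that $\mathcal E_n$ is asymptotically equivalent to a Gaussian epidemic model for every $\delta_n\to0$, with no minimal length for $I$. The Gaussian jump is given by the Kullback–Leibler rate, and we determine exactly how far a regular jump may depart from this value. As a consequence, variance stabilization fails in general for changes of order $(\log n)^{-1/2}$ or larger. The Kullback–Leibler rate is familiar from sequential detection (Lai, 1998), and square roots of log-likelihood ratios from the calibration of scans (Rivera and Walther, 2013). The new point is that this calibration makes the whole experiment Gaussian.

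Our setting is narrower than that of Diop and Kengne in some respects. The noise density is known, we use eight moments and three derivatives in $\theta$, the change shrinks, and the epidemic covers less than half of the sample. The memory exponent $\gamma>3/2$ is the same as theirs. We give no rate for the Le Cam distance.

Section 2 states the assumptions and defines the Gaussian experiment. Section 3 contains the results, Section 4 treats examples, and Section 5 gives the proofs.

## 2 Assumptions and the Gaussian experiment

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm and $\partial$ for differentiation in $\theta$. Fix $\gamma>3/2$ and put $|x|_\gamma=\sum_{k\ge1}k^{-\gamma}|x_k|$. The functions $f_\theta$ and $M_\theta$ are defined on the sequences with $|x|_\gamma<\infty$.

**Assumption G.** The variable $\xi_0$ has a known density $e^\psi$, where $\psi\in C^3(\mathbb R)$ and $\psi''$, $\psi'''$ are bounded. Moreover $\mathbb E\xi_0^8<\infty$.

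**Assumption D.** $\inf_{\theta,x}M_\theta(x)>0$.

**Assumption A.** For $\Psi=f$ and $\Psi=M$, the map $\theta\mapsto\Psi_\theta(x)$ is $C^3$. With $S=1+|x|_\gamma+|y|_\gamma$,
$$\|\partial^i\Psi_\theta(x)\|\le CS^{\max(i,1)}\quad(0\le i\le3),\qquad \|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|\le CS^i|x-y|_\gamma\quad(0\le i\le2).$$
Every point of $\Theta$ has a neighbourhood on which
$$\big(|f_\theta(x)-f_\theta(y)|+\|\xi_0\|_8|M_\theta(x)-M_\theta(y)|\big)^q\le\sum_{k\ge1}\alpha_k|x_k-y_k|^q,\tag{2.1}$$
for some $q\in\{1,2\}$ and some $\alpha_k\ge0$ with $\sum_k\alpha_k<1$ and $\alpha_k=O(k^{-q\gamma})$.

Lemma 5.1 shows that $X^\omega$ is then well defined for paths with values in a small ball. Let $X^\theta$ be the stationary process with constant path $\theta$. Write $f^t_\theta$ and $M^t_\theta$ for the functions evaluated at $(X_{t-1},X_{t-2},\dots)$. The conditional log-density is
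$$\lambda_t(\theta;X)=\psi\big((X_t-f_\theta^t)/M_\theta^t\big)-\log M_\theta^t.$$
The Kullback–Leibler rate and the Fisher information are
$$K(\theta_2|\theta_1)=\mathbb E\big[\lambda_0(\theta_2;X^{\theta_2})-\lambda_0(\theta_1;X^{\theta_2})\big],\qquad J(\theta)=\mathbb E\big[\partial\lambda_0(\theta;X^\theta)\,\partial\lambda_0(\theta;X^\theta)^\top\big].$$

**Assumption Id.** $K(\theta_2|\theta_1)>0$ for $\theta_1\ne\theta_2$, and $J(\theta)$ is positive definite on $\Theta$.

Fix an injective $C^1$ map $\phi:\Theta\to\mathbb R^N$ with $D\phi^\top D\phi=J$. This is the variance-stabilizing transformation. For $d=1$, take $\phi=\int\sqrt J$.

For general $d$, we use the theorem of Nash (1954) that a Riemannian manifold has an isometric $C^1$ embedding into some Euclidean space; see Conti et al. (2012) for Hölder metrics. The matrix $J$ is Lipschitz by Lemma 5.1, and it extends beyond $\Theta$ by projection onto $\Theta$.

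For $h:\Theta^2\to\mathbb R^N$, let $\mathcal G_n(h)$ be the experiment with parameter set $\Omega_n$ and observations
$$Y_t=\phi(\theta_1)+h(\theta_1,\theta_2)\mathbf 1_I(t)+\eta_t,\qquad 1\le t\le n,\tag{2.2}$$
where the $\eta_t$ are independent standard Gaussian vectors.

We call $h$ *regular* if $h(\theta,\theta)=0$ and, for each $\theta_0$, the Lipschitz constant of
$$h(\theta_1,\theta_2)-D\phi(\theta_0)(\theta_2-\theta_1)$$
on a ball around $(\theta_0,\theta_0)$ tends to zero with the radius. Two regular choices (see Section 5.1) are
$$h_\phi(\theta_1,\theta_2)=\phi(\theta_2)-\phi(\theta_1),\qquad h_K=\sqrt{2K(\theta_2|\theta_1)}\ \frac{h_\phi}{\|h_\phi\|},$$
with $h_K=0$ on the diagonal.

The deficiency of an experiment $(P_\omega)$ with respect to $(Q_\omega)$ is $\inf_{\mathsf R}\sup_\omega\|\mathsf RP_\omega-Q_\omega\|_{TV}$, where $\mathsf R$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

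## 3 Asymptotic results

**Theorem 3.1.** *Assume G, D, A and Id. For every sequence $\delta_n\to0$,*
$$\Delta\big(\mathcal E_n,\mathcal G_n(h_K)\big)\longrightarrow0.$$

Thus, for any loss with values in $[0,1]$, every procedure in one experiment has a counterpart in the other whose risk differs by $o(1)$, uniformly on $\Omega_n$. This covers tests, estimators of the two change-points, and confidence sets for $(\theta_1,\theta_2,I)$.

As an illustration, let $d=1$. Dümbgen and Spokoiny (2001) show that
$$\max_I\Big\{|I|^{-1/2}\Big|\sum_{t\in I}\eta_t\Big|-\sqrt{2\log(n/|I|)}\Big\}=O_P(1).$$
Subtracting a $\sqrt n$-consistent estimator of $\phi(\theta_1)$ from the $Y_t$ changes the standardized sums by $O_P(1)$. Hence $\mathcal E_n$ admits a test of any prescribed asymptotic level whose power tends to one whenever
$$\sqrt{2|I|K(\theta_2|\theta_1)}-\sqrt{2\log(n/|I|)}\to\infty.$$

The next theorem identifies all the regular Gaussian models that can replace $\mathcal E_n$.

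**Theorem 3.2.** *Assume G, D, A and Id. Let $\delta_n\to0$ and let $h$ be regular. Then $\Delta(\mathcal E_n,\mathcal G_n(h))\to0$ if and only if*
$$\sup_{0<\|\theta_2-\theta_1\|\le\delta_n}\sqrt{\log\big(2+n\|\theta_2-\theta_1\|^2\big)}\ \left|\frac{\|h(\theta_1,\theta_2)\|}{\sqrt{2K(\theta_2|\theta_1)}}-1\right|\longrightarrow0.\tag{3.1}$$

If the Gaussian mean is a function of the current parameter alone, the length of the jump is symmetric in $\theta_1$ and $\theta_2$. The rate $K$ usually is not, and this produces a threshold.

**Theorem 3.3.** *Assume G, D, A and Id, and let $\delta_n\to0$.*

*(i) If $D\phi$ is Lipschitz, as it is for $d=1$, and $\delta_n\sqrt{\log n}\to0$, then $\Delta(\mathcal E_n,\mathcal G_n(h_\phi))\to0$.*

*(ii) Suppose that, for some interior point $\theta_0$ and some vector $v$,*
$$\liminf_{s\downarrow0}\ s^{-3}\big|K(\theta_0+sv|\theta_0)-K(\theta_0|\theta_0+sv)\big|>0.\tag{3.2}$$
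*If $\delta_n\sqrt{\log n}\not\to0$, there is no sequence of maps $\phi_n:\Theta\to\mathbb R^{N_n}$ for which $\mathcal E_n$ is asymptotically equivalent to observing $\phi_n(\omega_t)+\eta_t$, $1\le t\le n$.*

## 4 Some examples

Assumption G holds for Gaussian and logistic noise, and for Student noise with more than eight degrees of freedom.

**(i) Gaussian AR(1).** Let $X_t=aX_{t-1}+\xi_t$ with $\xi_t\sim\mathcal N(0,1)$ and $|a|\le\bar a<1$. Then $K(a_2|a_1)=(a_2-a_1)^2/\{2(1-a_2^2)\}$ and $\phi=\arcsin$. For every $\delta_n\to0$, the experiment $\mathcal E_n$ is asymptotically equivalent to observing
$$Y_t=\arcsin a_1+\frac{a_2-a_1}{\sqrt{1-a_2^2}}\,\mathbf 1_I(t)+\eta_t.$$
We have $K(a+s|a)-K(a|a+s)\sim as^3/(1-a^2)^2$ for $a\neq0$, so (3.2) holds. The classical model $Y_t=\arcsin\omega_t+\eta_t$ is therefore asymptotically equivalent to $\mathcal E_n$ if and only if $\delta_n\sqrt{\log n}\to0$.

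Here the condition $\delta_n\to0$ cannot be removed. For $I=\{2\}$ and fixed $v=a_2-a_1\neq0$, the log-likelihood ratio under no change is $vX_1\xi_2-v^2X_1^2/2$, for all $n\geq2$. It is not Gaussian, since some of its exponential moments are infinite. So this two-point experiment is not a limit of Gaussian shifts.

**(ii) ARMA(1,1) and AR($\infty$).** For $X_t=c+aX_{t-1}+\xi_t+b\xi_{t-1}$, we have $M_\theta=1$ and
$$f_\theta(x)=\frac c{1+b}+(a+b)\sum_{k\ge1}(-b)^{k-1}x_k.$$
Assumptions D, A and Id hold on compact convex subsets of $\{0<|a+b|<1-|b|\}$.

More generally, D and A hold for $M_\theta=1$ and $f_\theta(x)=\sum_ka_k(\theta)x_k$ if $\sum_k|a_k(\theta)|<1$ on $\Theta$ and $\sup_\theta\|\partial^ia_k\|=O(k^{-\gamma})$ for $0\le i\le3$.

**(iii) GARCH(1,1).** Let $\mathbb E\xi_0^2=1$ and $\sigma_t^2=c+aX_{t-1}^2+b\sigma_{t-1}^2$. Then $f_\theta=0$, and $M_\theta(x)$ is the $\ell^2$ norm of
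$$\Big(\sqrt{c/(1-b)},\ \big(\sqrt{ab^{k-1}}\,x_k\big)_{k\ge1}\Big).$$
This vector is affine in $x$ and smooth in $\theta$, and its norm is bounded below. Differentiating the norm gives the bounds in A, and the triangle inequality gives (2.1) with $q=2$.

So D and A hold on compact convex subsets of $\{c,a,b>0,\ \|\xi_0\|_8^2a+b<1\}$. Assumption Id follows from the identifiability arguments of Francq and Zakoïan (2004).

## 5 Proofs of the main results

Put $u_k=(1+k)^{-\gamma}$ for $k\ge0$, $u_k=0$ for $k<0$, and $U_k=\sum_{j\ge k}u_j$. Since $\gamma>3/2$, we have $\sum_{k\ge0}U_k^2<\infty$.

For $H\subset\mathbb Z$, let $\xi^H$ be the noise with its coordinates in $H$ replaced by independent copies, as in Wu (2005). The inequality of Efron and Stein (1981) gives
$$\|F(\xi)-F(\xi^H)\|_2^2\le\sum_{s\in H}\|F(\xi)-F(\xi^{\{s\}})\|_2^2.\tag{5.1}$$
For $H=\mathbb Z$, the left side is $2\operatorname{Var}F$.

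### 5.1 Preliminary lemmas

**Lemma 5.1.** *Let $\omega,\tilde\omega$ take values in a sufficiently small ball. Put $X=X^\omega(\xi)$, $\tilde X=X^{\tilde\omega}(\xi^H)$ and*
$$g_t=\sum_su_{t-s}\big(\|\omega_s-\tilde\omega_s\|+\mathbf 1_H(s)\big).$$
*Then $\|X_t\|_8\le C$ and $\|X_t-\tilde X_t\|_8\le Cg_t$. Moreover:*

*(i) There are variables $D_t\geq0$ with $\|D_t\|_2\le Cg_t$ such that, for all $\theta,\theta'$,*
$$\big|\lambda_t(\theta;X)-\lambda_t(\theta';X)-\lambda_t(\theta;\tilde X)+\lambda_t(\theta';\tilde X)\big|\le\|\theta-\theta'\|D_t.$$

*(ii) We have $\big\|\sup_\theta\|\partial^2\lambda_t(\theta;X)\|\big\|_2\le C$ and*
$$\mathbb E\|\partial^2\lambda_t(\theta;X)-\partial^2\lambda_t(\theta';\tilde X)\|\le C(\|\theta-\theta'\|+g_t).$$

**Proof.** By (2.1) and Minkowski's inequality, the right side of (1.1) is a contraction on causal sequences for the norm $\sup_t\|\cdot\|_8$. This gives existence, uniqueness and the moment bound.

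Put $y_t=\|X_t-\tilde X_t\|_8$ and $b_t=\|\omega_t-\tilde\omega_t\|+\mathbf 1_H(t)$. The same argument gives
$$y_t^q\le\sum_k\alpha'_ky_{t-k}^q+Cb_t^q,$$
where $\alpha'$ is a multiple of $\alpha$ with sum $a<1$. If $j$ integers add up to $k$, one of them is at least $k/j$. So the $j$-fold convolution of $\alpha'$ at $k$ is at most $Cj^{1+q\gamma}a^{j-1}u_k^q$. Iterating, we obtain $y_t^q\le C\sum_su_{t-s}^qb_s^q\le Cg_t^q$.

For two sequences $x,y$, put $S=1+\sum_su_{t-s}(|x_s|+|y_s|)$ and $\mathsf d=\sum_su_{t-s}|x_s-y_s|$. The $i$-th derivative in $\theta$ of the residual $(x_t-f^t_\theta)/M^t_\theta$ is $O(S^{i+1})$. For $i\le2$, it changes by $O(S^{i+1}\mathsf d)$ when $x$ is replaced by $y$. Since $|\psi'(z)|\le C(1+|z|)$, the chain rule gives
$$\|\partial^2\lambda_t\|\le CS^4,\qquad\|\partial^3\lambda_t\|\le CS^6,\qquad\|\partial^i\lambda_t(\theta;x)-\partial^i\lambda_t(\theta;y)\|\le CS^{2i+1}\mathsf d\quad(i=1,2).\tag{5.2}$$
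For $x=X$ and $y=\tilde X$, we have $\|S\|_8\le C$ and $\|\mathsf d\|_8\le Cg_t$, because $u*u\le Cu$. Hölder's inequality completes the proof. ∎

Integration by parts shows that the score at the true parameter is conditionally centred, and that $\mathbb E\,\partial^2\lambda_0(\theta;X^\theta)=-J(\theta)$. With $v=\theta_2-\theta_1$, Taylor's formula at $\theta_2$ and Lemma 5.1(ii) then give
$$2K(\theta_2|\theta_1)=v^\top\Gamma(\theta_1,\theta_2)v,\qquad\Gamma\text{ Lipschitz},\qquad\Gamma(\theta,\theta)=J(\theta).\tag{5.3}$$
By Id and compactness, $K\asymp\|v\|^2$ on $\Theta^2$.

The map $h_\phi$ is clearly regular. Near $(\theta_0,\theta_0)$ and off the diagonal, the gradients of $\sqrt{2K}$ and $\|h_\phi\|$ both equal that of $(v^\top J(\theta_0)v)^{1/2}$ up to $o(1)$. So the difference of these two functions is $o(\|v\|)$ and has gradient $o(1)$. The gradient of $h_\phi/\|h_\phi\|$ is $O(1/\|v\|)$. Hence $h_K-h_\phi$ has Lipschitz constant $o(1)$, and $h_K$ is regular.

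**Lemma 5.2.** *Continue two pasts $(x_s)_{s\le k}$ and $(y_s)_{s\le k}$ by (1.1) along the same path. The Kullback–Leibler divergence between the two continuations is at most*
$$C\sum_{t>k}\Big(\sum_{s\le k}u_{t-s}|x_s-y_s|\Big)^2.$$

**Proof.** Consider two location-scale pairs $(f,M)$ and $(f',M')$, and put $a=(f-f')/M'$, $b=M/M'$. Their divergence is $\mathbb E[\psi(\xi_0)-\psi(a+b\xi_0)]-\log b$. Since $\mathbb E\psi'(\xi_0)=0$ and $\mathbb E\xi_0\psi'(\xi_0)=-1$, it is at most
$$b-1-\log b+C\{a^2+(b-1)^2\}\le C\{(f-f')^2+(M-M')^2\}.$$
Now apply the chain rule for divergences and Assumption A with $i=0$. ∎

The next lemma is a version of the estimation-by-testing argument of Le Cam (1973) and Birgé (1983).

**Lemma 5.3.** *Let $(\mathcal S,\rho)$ be a bounded pseudometric space in which every ball is covered by $C_0\geq1$ balls of half its radius. Let $(\Lambda_\nu)_{\nu\in\mathcal S}$ be statistics such that, under $P_\omega$,*
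$$\Lambda_\omega-\Lambda_\nu=k(\omega,\nu)+\zeta,\qquad\|\zeta\|_2\le C_0\rho(\omega,\nu),$$
*with $k$ deterministic and $C_0^{-1}\rho^2\le k\le C_0\rho^2$. Then some estimator satisfies $P_\omega(\rho(\hat\omega,\omega)>s)\le C_1/s^2$ for all $\omega$ and $s$, where $C_1$ depends only on $C_0$.*

**Proof.** Let $\mathcal S_j$ be a maximal $2^j/(2C_0)$-separated set. Start from any point $\nu_j$, with $j\geq0$ such that $2^j$ exceeds the diameter. Given $\nu_{j+1}$, let $\nu_j$ maximize $\Lambda$ over $\mathcal S_j\cap\mathbb B(\nu_{j+1},2^{j+2})$. Put $\hat\omega=\nu_0$.

Suppose $\rho(\nu_{j+1},\omega)\le2^{j+1}$. The candidates then lie in $\mathcal S_j\cap\mathbb B(\omega,2^{j+3})$, a deterministic set of bounded cardinality. One of them has $k\le4^j/(4C_0)$, while those farther than $2^j$ from $\omega$ have $k\ge4^j/C_0$. By Chebyshev's inequality, such a far point is selected with probability at most $C4^{-j}$.

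Sum these bounds over the stages from $j$ upwards. Finally, $\rho(\nu_j,\omega)\le2^j$ implies $\rho(\nu_0,\omega)\le5\cdot2^j$. ∎

### 5.2 Proof of Theorem 3.1 and of sufficiency in Theorem 3.2

Since $h_K$ is regular and satisfies (3.1), it is enough to prove sufficiency in Theorem 3.2. We assume (3.1) throughout Sections 5.2 and 5.3.

**Step 1: localizing the baseline.** Cut the sample into a fixed number of nearly equal blocks, so many that $I$ meets fewer than half of them. On a block that does not meet $I$, Lemmas 5.1 and 5.2 show that the data are within $O(\delta_n)$ in total variation of a stationary sample with parameter $\theta_1$.

For such a sample, the log-likelihood of $\theta_1$ minus that of $\theta$ has mean of exact order $n\|\theta-\theta_1\|^2$. By (5.1) and Lemma 5.1(i), its standard deviation is $O(\sqrt n\|\theta-\theta_1\|)$. By (5.2), replacing the data before the block by zeros changes it in $L^2$ by at most
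$$C\|\theta-\theta_1\|\sum_{0\le k\le n}U_k=O(\sqrt n\|\theta-\theta_1\|).$$
Lemma 5.3 therefore gives an estimator on each block. The coordinatewise median of these estimators is $\sqrt n$-consistent for $\theta_1$, uniformly on $\Omega_n$. In $\mathcal G_n(h)$, block means give the same conclusion, because $\phi$ is bi-Lipschitz.

Now partition $\mathbb R^d$ into randomly shifted cubes whose side is a large multiple of $n^{-1/2}$. The estimator and $\theta_1$ lie in the same cube with probability as close to one as we wish. We may thus apply a kernel designed for the cube that contains the estimator. A related localization without sample splitting is used by Butucea et al. (2024).

It remains to prove equivalence under the restriction $\|\theta_1-\bar\theta\|\le R/\sqrt n$, for fixed $R$ and an arbitrary sequence $\bar\theta=\bar\theta_n\in\Theta$. Passing to subsequences, we assume $\bar\theta\to\theta_0$.

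**Step 2: two local models.** Put
$$\Theta_n=\{\theta\in\Theta:\|\theta-\bar\theta\|\le\delta_n+R/\sqrt n\},\qquad|v|^2=v^\top J(\theta_0)v.$$
From now on, paths take values in $\Theta_n$ and equal $\bar\theta$ outside $\{1,\dots,n\}$. The constant path $\bar\theta$ is denoted by $0$ and called the *null*. We use the distance
$$\rho(\omega,\nu)^2=\sum_t|\omega_t-\nu_t|^2.$$

In the *local time series model* we observe $(X_t^\omega)_{t\le n}$, including the past. In the *local Gaussian model* we observe $Y_t=\bar\phi(\omega_t)+\eta_t$ for $1\le t\le n$, where $\bar\phi(\theta)=\phi(\bar\theta)+h(\bar\theta,\theta)$. For that model we put $\lambda_t(\theta)=-\|Y_t-\bar\phi(\theta)\|^2/2$.

In both models, Lemma 5.1(i) holds, and the log-likelihood ratio with respect to the null is
$$\Lambda_\omega=\sum_{t=1}^n\{\lambda_t(\omega_t)-\lambda_t(\bar\theta)\}.$$

A *signal* $\nu$ is a path equal to some $\theta_\nu$ on an interval $I_\nu$ and to $\bar\theta$ elsewhere. Its length, size, energy and mass are
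$$\ell_\nu=|I_\nu|,\qquad\delta_\nu=|\theta_\nu-\bar\theta|,\qquad E_\nu=\ell_\nu\delta_\nu^2,\qquad w_\nu=\ell_\nu\delta_\nu.$$
The null counts as a signal with empty interval and size zero.

**Lemma 5.4.** *The following hold in both local models.*

*(i) There is a stationary ergodic martingale difference sequence $(s_t)$ with covariance $J(\theta_0)$ such that, under $P_\omega$ and uniformly in the paths $\omega,\nu$,*
$$\Lambda_\nu-\Lambda_\omega=\sum_t(\nu_t-\omega_t)^\top s_t-\big(\tfrac12+o(1)\big)\rho^2(\omega,\nu)+\zeta.$$
*Here the $o(1)$ is deterministic, $\mathbb E\zeta=0$ and $\|\zeta\|_2=o(\rho(\omega,\nu))$.*

*(ii) For each fixed $A$, uniformly over signals with $E_\nu\le A\log(2+n\delta_\nu^2)$,*
$$\mathbb E_\nu\Lambda_\nu=\ell_\nu K(\theta_\nu|\bar\theta)+o(\sqrt{E_\nu}).$$

**Proof.** (i) In the Gaussian model, this follows from the regularity of $h$, with $s_t=D\phi(\theta_0)^\top\eta_t$.

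For the time series, take $s_t=\partial\lambda_t(\theta_0;X^{\theta_0})$. Put $v_t=\nu_t-\omega_t$ and $r_n=\sup_{\theta\in\Theta_n}\|\theta-\theta_0\|$. Taylor's formula at $\omega_t$ and Lemma 5.1(ii) give the mean.

By Lemma 5.1, the remainder $\lambda_t(\nu_t)-\lambda_t(\omega_t)-v_t^\top s_t$ has $L^2$ norm at most $Cr_n|v_t|$. Resampling $\xi_s$ changes it by at most $C|v_t|\min(r_n,u_{t-s})$ in $L^2$. By (5.1) and Young's convolution inequality,
$$\|\zeta\|_2\le C\rho(\omega,\nu)\sum_k\min(r_n,u_k)=o(\rho(\omega,\nu)).$$

(ii) For the time series, compare $X^\nu$ with $X^{\theta_\nu}$. By Taylor's formula and Lemma 5.1(ii), the $k$-th term of $\mathbb E_\nu\Lambda_\nu$ is $K(\theta_\nu|\bar\theta)+O(\delta_\nu^3U_k)$. These errors add up to $O(\delta_\nu^3\sqrt{\ell_\nu})=o(\sqrt{E_\nu})$.

In the Gaussian model, $\mathbb E_\nu\Lambda_\nu=\ell_\nu\|h(\bar\theta,\theta_\nu)\|^2/2$. The claim follows from (3.1) with $\delta_n$ replaced by $\delta_n+R/\sqrt n$. This replacement is allowed for two reasons. The ratio in (3.1) tends to one as $v=\theta_2-\theta_1\to0$, which settles the case where $\sqrt n\|v\|$ is bounded. And shortening $v$ by $R/\sqrt n$ changes the ratio by $O(1/(\sqrt n\|v\|))$, which settles the other case. ∎

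Pinsker's inequality and Lemma 5.4(i) give, for large $n$,
$$\|P_\omega-P_\nu\|_{TV}\le\rho(\omega,\nu).\tag{5.4}$$

We also use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Suppose that $(v_t)$ has a bounded number of jumps, $\max_t|v_t|\to0$ and $\sum_t|v_t|^2\to\sigma^2$. Then
$$\sum_tv_t^\top s_t\Rightarrow\mathcal N(0,\sigma^2).\tag{5.5}$$
Indeed, the $L^1$ ergodic theorem gives convergence of the conditional variance, and $\max_t|v_t|\to0$ gives the Lindeberg condition. The joint version follows by the Cramér–Wold device.

**Step 3: the local models may replace the original ones.** By regularity, the mean in (2.2) differs from $\bar\phi(\omega_t)$ by $o(\|\theta_1-\bar\theta\|)=o(n^{-1/2})$ at every $t$. So the two Gaussian laws are $o(1)$ apart.

For the time series, Lemmas 5.1 and 5.2 show that generating the past under $\bar\theta$ instead of $\theta_1$ costs $O(n^{-1/2})$ in total variation. It remains to simulate this past from $X_1,\dots,X_n$.

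Choose $k\le n$ with $k\to\infty$ and $k\,\mathrm{diam}(\Theta_n)^2\to0$. Draw a past from its null conditional law given $X_1,\dots,X_k$. By (5.4), we may assume that $\omega_t=\bar\theta$ for $t\le k$. The simulated past and $X_1,\dots,X_k$ then have the correct joint law. By Lemma 5.2, the continuations of the true and the simulated past have expected divergence at most $C\sum_{t>k}U_t^2\to0$.

**Step 4: reduction to signals.** Let $(P_\omega)$ and $(Q_\omega)$ be the two local models, in either order. Primes mark the statistics of the second one. A *list of probes* is a collection of boundedly many signals, each of size $O(n^{-1/2})$.

**Proposition 5.5.** *There is a constant $C$ with the following property. Fix a list of probes and a small $\epsilon$ with $1/\epsilon\in\mathbb N$. For large $n$, there is a Markov kernel $\mathsf R$ such that, for every signal $\omega$:*

*(i) $\|\mathsf RP_\omega-Q_\omega\|_{TV}\le C\epsilon$.*

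*(ii) If the input has law $P_\omega$, then with probability at least $1-C\epsilon$ the input and the output satisfy $|\Lambda_\pi-\Lambda'_\pi|\le2\epsilon$ for all probes $\pi$ with $I_\pi\cap I_\omega=\emptyset$.*

We prove this in Section 5.3, and conclude from it now. Given $\epsilon_0>0$, cut the sample into $k$ nearly equal blocks. As probes, take the signals carried by one block, with values in an $\epsilon_0/\sqrt n$-net of the allowed values of $\theta_1$.

For $\omega=(\theta_1,\theta_2,I)$, let $\omega^\circ$ be the signal equal to $\theta_2$ on $I$. Obtain $\omega^+$ from $\omega^\circ$ by inserting, on each block disjoint from $I$, the probe whose value is nearest to $\theta_1$. For $k$ large and fixed, $\rho(\omega,\omega^+)\le2\epsilon_0$.

The ratio $\Pi=dP_{\omega^+}/dP_{\omega^\circ}$ is the product of the $e^{\Lambda_\pi}$ over the inserted probes. Since $\rho(\omega^+,\omega^\circ)$ is bounded, Lemma 5.4(i) gives a constant $B$ with $Q_{\omega^+}(\Pi'>B)\le\epsilon_0$.

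Let $0\le F\le1$ be a function of the output. Taking expectations with input law $P_{\omega^\circ}$, we get
$$\mathsf RP_{\omega^+}(F)=\mathbb E[\Pi F]\ge e^{-2k\epsilon}\big(\mathbb E[(\Pi'\wedge B)F]-CB\epsilon\big)\ge e^{-2k\epsilon}\big(Q_{\omega^+}(F)-\epsilon_0-2CB\epsilon\big).$$
Choose $\epsilon$ small, apply (5.4), and let $\epsilon_0\to0$. Both deficiencies tend to zero. ∎

### 5.3 Proof of Proposition 5.5

We group the signals into cells according to their mass. Divided by $\sqrt n$, the mass is the order of magnitude of the contrast used by Diop and Kengne (2021). It serves here because a signal has almost no effect on the likelihood of signals of much larger mass.

We simulate the second model cell by cell, in the sequential manner of Berkes and Philipp (1979). In each cell we reproduce the shape of a likelihood peak and slightly lower its height. The lowering leaves enough room to preserve the null law.

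Constants $C$ do not depend on $\epsilon$ or on the probes. Constants with subscripts may depend on the probes and on the indicated quantities. Below, $X$ and $\xi$ denote the data and the noise of either model.

**Step 1: covering numbers.** We use two bounds.

(a) The signals of size at most $x$ carried by a given interval of length $L$ are covered by $C(1+Lx^2/r^2)^{d+2}$ balls of radius $r$. To see this, round the value at mesh $cr/\sqrt L$ and the endpoints at mesh $\lceil cr^2/x^2\rceil$, for a small constant $c$.

(b) If $r\le\sqrt{E_\omega}/2$, the signals in $\mathbb B(\omega,r)$ are covered by $C(1+r/r')^{d+4}$ balls of radius $r'$. Indeed, such a signal $\nu$ has $|I_\omega\setminus I_\nu|\le r^2/\delta_\omega^2\le\ell_\omega/4$. Hence
$$|\theta_\nu-\theta_\omega|\le2r/\sqrt{3\ell_\omega}\le\delta_\omega/\sqrt3.$$
So $\delta_\nu\asymp\delta_\omega$, and the endpoints of the two intervals differ by $O(r^2/\delta_\omega^2)$. Now round as in (a).

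Let $\mathcal N$ be a maximal $\epsilon$-separated set of signals that contains $0$. It is finite, and its non-zero points have energy at least $\epsilon^2$.

**Step 2: cells.** Let $G$ be a large constant, to be fixed after Lemma 5.7. Choose a residue modulo $1/\epsilon$ uniformly at random. Discard the points $\nu\ne0$ of $\mathcal N$ for which $\lfloor\log_G(w_\nu/\sqrt n)\rfloor$ has this residue. The remaining masses lie in bands $[\bar wG^{1-1/\epsilon},\bar w)$, and consecutive bands are separated by a factor $G$.

The first cell $\tau_1$ consists of $0$ and of the points in bands with $\bar w>\sqrt n/G$. For this cell, put $m=n$.

For each other non-empty band, cut $\mathbb Z$ into randomly shifted blocks of length $m=\lceil\bar w^2/\epsilon^3\rceil$. Discard the points whose interval is not inside a block. The points of one band in one block form a cell. Order the cells by decreasing mass, and within a band by time.

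In these other bands, $\ell_\nu=w_\nu^2/E_\nu\le\epsilon m$. So each point of $\mathcal N$ is discarded with probability at most $2\epsilon$. Also $\bar w\geq\epsilon$, so $m\le2\bar w^2/\epsilon^3$.

In every cell, the non-zero points therefore satisfy $w_\mu\ge c\sqrt m$, where $c=c(\epsilon,G)>0$. Since $\delta_\mu=E_\mu/w_\mu$, the bounds (a) and (b) give, for $\nu\in\tau$,
$$\#\{\mu\in\tau:E_\mu\le x\}\le C_{\epsilon,G}(1+x)^{2d+4},\qquad\#\big(\tau\cap\mathbb B(\nu,r)\big)\le C_{\epsilon,G}(1+r)^{4d+8}.\tag{5.6}$$

**Step 3: summaries.** For each point of $\mathcal N$, and separately for each probe, put $W_\mu=\Lambda_\mu-\epsilon\upsilon_\mu$. The $\upsilon_\mu$ are independent and uniform on $[0,1]$, and are added to the data.

Call $\mu\in\mathcal N$ *active* if $W_\mu\ge E_\mu/4-1/\epsilon$. Put $Z_\mu=W_\mu$ if $\mu$ is active, and $Z_\mu=-\infty$ otherwise. The summary $\mathbf Z_\tau$ consists of $(Z_\mu)_{\mu\in\tau}$ and one more independent uniform variable. The summary of $\tau_1$ also contains $W_\pi$ for all probes $\pi$.

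By Lemma 5.4(i) and Chebyshev's inequality, $\nu$ is active under $P_\nu$ with probability at least $1-C\epsilon$. Together with Markov's inequality, this gives
$$e^{Z_\nu}P_0\le P_\nu,\qquad\mathbb E_0e^{Z_\nu}\ge1-C\epsilon,\qquad P_0(\Lambda_\mu\ge x)\le e^{-x}.\tag{5.7}$$

**Lemma 5.6.** *There is $s=s(\epsilon,G)$ such that, for large $n$, each cell has an estimator $\hat\nu(\mathbf Z_\tau)\in\tau$ with $P_\nu(\rho(\hat\nu,\nu)>s)\le C\epsilon$ for all $\nu\in\tau$.*

**Proof.** We first build an estimator from the full data. Let $E,w,\ell$ refer to $\nu$, and write $I_\nu=(a,b]$. Apply Lemma 5.1(i) to $X=X^\nu(\xi)$ and $X^0=X^0(\xi)$. After multiplying the $D_t$ by a constant, we get
$$|\Lambda_\mu(X)-\Lambda_\mu(X^0)|\le\delta_\mu\sum_{t\in I_\mu}D_t,\qquad\mathbb E\sum_tD_t\le Cw,\qquad\mathbb E\sum_{t>b+\ell}D_t\le CwU_\ell,\tag{5.8}$$
with $D_t=0$ for $t\le a$.

Call $\mu\in\tau$ *significant* if $\Lambda_\mu(X)\ge E_\mu/4$. Let $\tilde\nu$ be a significant point that maximizes $w_\mu E_\mu$, and put $\tilde\nu=0$ if there is none. For large $B=B(\epsilon,G)$, the following hold with probability at least $1-\epsilon$.

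1. Every significant point has $E_\mu<B(1+E)$.
2. No $\mu\in\tau$ with $E_\mu\ge B$ has $\Lambda_\mu(X^0)\ge E_\mu/8$.
3. $\sum_tD_t\le Bw$.

Properties 2 and 3 follow from (5.6)–(5.8). For property 1, note that $P_\nu(\Lambda_\nu>B(1+E)/8)\le C/B$. A change of measure gives
$$P_\nu\big(\Lambda_\mu\ge E_\mu/4,\ \Lambda_\nu\le E_\mu/8\big)\le e^{-E_\mu/8},$$
and we sum this over $E_\mu\geq B(1+E)$ using (5.6).

Choose $E^*\ge1$ large, with $(cE^*)^{2/3}\ge B$, and suppose that $E\ge E^*$. Then $\ell\to\infty$ uniformly. With probability at least $1-\epsilon$, the point $\nu$ is significant and $\sum_{t>b+\ell}D_t<w/(16B)$.

On all these events, $w_{\tilde\nu}E_{\tilde\nu}\ge wE$. Since $w_{\tilde\nu}\le\sqrt{mE_{\tilde\nu}}$ and $w\ge c\sqrt m$, this forces $E_{\tilde\nu}\ge B$. Property 2 and (5.8) then give $\sum_{t\in I_{\tilde\nu}}D_t\ge w_{\tilde\nu}/8$. With properties 1 and 3, we obtain
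$$\frac w{2B}\le w_{\tilde\nu}\le8Bw,\qquad\frac E{8B}\le E_{\tilde\nu}\le2BE,\qquad I_{\tilde\nu}\cap(a,b+\ell]\ne\emptyset.$$
So $\tilde\nu$ and $\nu$ have comparable lengths and sizes, and their intervals are $O(\ell)$ apart.

For integers $i,j,k$, define a *box* as the set of signals with $\ell_\mu/2^i$ and $\delta_\mu/2^j$ in $[1/B',B']$ and with $I_\mu\subset[(k-B')2^i,(k+B')2^i]$. Select $i,j,k$ by rounding the length, size and position of $\tilde\nu$. For large $B'=B'(B)$, the selected box contains $\nu$.

By (a) and (b), every box satisfies the covering condition of Lemma 5.3, with a constant depending on $B'$. Its other condition holds by Lemma 5.4(i). Apply that lemma in the selected box. Only boundedly many boxes contain $\nu$, so a union bound shows that the estimate is within a bounded distance of $\nu$ with probability at least $1-3\epsilon$.

If $E<E^*$, property 1 shows that all signals in the selected box have bounded energy, and the same conclusion holds. When $\tilde\nu=0$, we estimate by $0$. Projecting the estimate onto $\tau$ at most doubles its error.

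Finally, use the extra uniform variable to draw new data from the null conditional law given the rest of $\mathbf Z_\tau$, and apply the estimator to them. This resampling preserves the measure $e^{Z_\nu}P_0$. By (5.7), the new data are within $C\epsilon$ of $P_\nu$ in law. ∎

**Step 4: clusters.** We use the random partition of Calinescu et al. (2004); see also Mendel and Naor (2007). Take $s$ valid for both models. Order the points of a cell at random, choose $j$ uniformly in $\{1,\dots,k\}$, and assign each point to the first point within distance $2js$ of it. The resulting classes are the *clusters*.

Consider balls inside the cell. The ball $\mathbb B(\nu,s)$ lies in one cluster whenever the first point of $\mathbb B(\nu,(2j+1)s)$ belongs to $\mathbb B(\nu,(2j-1)s)$. By the arithmetic-geometric mean inequality, this has probability at least
$$\frac1k\sum_{j=1}^k\frac{\#\mathbb B(\nu,(2j-1)s)}{\#\mathbb B(\nu,(2j+1)s)}\ge\big(\#\mathbb B(\nu,(2k+1)s)\big)^{-1/k}.$$
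By (5.6), this exceeds $1-\epsilon$ for a large fixed $k$. The diameters and cardinalities of the clusters are bounded in $n$.

Call $\nu\in\mathcal N$ *good* if it was not discarded and each of $\mathbb B(\nu,s)$ and $\mathbb B(0,s)$ lies in one cluster. Every point is good with probability at least $1-4\epsilon$.

We now fix the random choices of Steps 2 and 4. All bounds below are uniform in them. We write $\mathbf Z_{<\tau}$ for the summaries of the cells before $\tau$.

**Lemma 5.7.** *Let $\mathcal C$ be a cluster in a cell $\tau\ne\tau_1$, and let $\nu\in\mathcal C$. Under $P_\nu$, the law of $(\mathbf Z_{<\tau},(W_\mu)_{\mu\in\mathcal C})$ is within $C_\epsilon/G+o(1)$ of a product law. The factors are the null law of $\mathbf Z_{<\tau}$ and the law of $(W_\mu)_{\mu\in\mathcal C}$ under $P_\nu$.*

**Proof.** Let $H$ be the block of $\tau$, and let $\bar w\le\sqrt n/G$ be the upper end of its band. Put $X=X^\nu(\xi)$, $X^0=X^0(\xi)$ and $X^*=X^0(\xi^H)$. Let $X^\circ$ be $X^\nu$ with all the noise before $H$ replaced by fresh copies. The variables $\Lambda_\mu(X^\circ)$, $\mu\in\mathcal C$, are independent of $X^*$.

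Given the data, we couple the variables $\upsilon_\mu$ maximally, one at a time. Two versions of $W_\mu$ then differ with conditional probability at most $1/\epsilon$ times the difference of the two versions of $\Lambda_\mu$.

For $\mu\in\mathcal C$, (5.1) and Lemma 5.1(i) give
$$\|\Lambda_\mu(X)-\Lambda_\mu(X^\circ)\|_2^2\le C\delta_\mu^2\sum_{k\geq0}U_k^2\to0.$$
So it remains to show that $\mathbf Z_{<\tau}(X)=\mathbf Z_{<\tau}(X^*)$ outside an event of probability $C_\epsilon/G$.

The two summaries agree on the earlier cells of the same band, by causality. All other non-zero points of earlier cells have $w_\mu\ge G\bar w$.

By (5.8), we have $\sum_tD_t\le G\bar w/8$ outside an event of probability $C/G$. In that case $\Lambda_\mu(X)\le\Lambda_\mu(X^0)+E_\mu/8$ for all these points. Hence $Z_\mu(X)\ne Z_\mu(X^*)$ requires that $\Lambda_\mu(X^0)$ or $\Lambda_\mu(X^*)$ be at least $E_\mu/8-1/\epsilon$. By (5.7) and the Cauchy–Schwarz inequality, $\mu$ contributes a probability of at most
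$$C_\epsilon e^{-E_\mu/16}\|\Lambda_\mu(X)-\Lambda_\mu(X^*)\|_2.$$

For an interval $V\supset I_\mu$, put $\alpha(V)=\max_{s\in H}\sum_{t\in V}u_{t-s}$. Compare $X$ with $X^0$ by Lemma 5.1(i), and $X^0$ with $X^*$ by (5.1). This gives
$$\|\Lambda_\mu(X)-\Lambda_\mu(X^*)\|_2\le C\delta_\mu(w_\nu+\sqrt m)\,\alpha(V)\le C_\epsilon\delta_\mu\bar w\,\alpha(V).\tag{5.9}$$

Group the points according to $w_\mu\in[w,2w)$ and $E_\mu\in[x,2x)$, where $w=2^iG\bar w$, $x=2^j\epsilon^2$ and $i,j\ge0$. In one group, $\delta_\mu\le2x/w$ and $\ell_\mu\le L=\lceil4w^2/\epsilon^3\rceil$. So each $I_\mu$ lies in a window $V_k=(kL,(k+2)L]$. By (a), each window carries at most $C_\epsilon(1+x)^{2d+4}$ points of the group.

We also have $\sum_k\alpha(V_k)\le C$. Indeed, $L\ge m$, so at most four windows meet $H$. Windows before $H$ contribute zero. For windows after $H$, the maximum is attained at the last point of $H$, and $u$ is summable.

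The total contribution is therefore at most
$$C_\epsilon\sum_{w,x}(1+x)^{2d+5}e^{-x/16}\,\frac{\bar w}w\le\frac{C_\epsilon}G.$$
For a probe, (5.9) applies directly, and $\delta_\pi\bar w=O(1/G)$. ∎

We fix $G$ so that the bound in Lemma 5.7 is below $\epsilon$ for large $n$.

**Step 5: codes.** Call $\mu\in\mathcal N$ *strong* if $E_\mu>A\log(2+n\delta_\mu^2)$. By (a), at most $C_\epsilon2^{j(d+2)}$ points have $1+n\delta_\mu^2\in[2^j,2^{j+1})$. By (5.7), we can therefore fix $A$ so that
$$\sum_{\mu\text{ strong}}P_0(\mu\text{ is active})\le\epsilon^2.\tag{5.10}$$
A cluster is strong if all its points are. In each cluster $\mathcal C$ choose a point $c$, which is not strong whenever this is possible.

If no point of $\mathcal C$ is active, its *code* is void. Otherwise put
$$Z^*=\max_{\mu\in\mathcal C}Z_\mu,\qquad T=\frac{Z^*-\ell_cK(\theta_c|\bar\theta)}{\sqrt{1+E_c}}.$$
The code then consists of the following entries.

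- The values $\lfloor(Z_\mu-Z^*)/\epsilon\rfloor\in\mathbb Z\cup\{-\infty\}$, for $\mu\in\mathcal C$.
- If $\mathcal C\subset\tau_1$, the values $\lfloor W_\pi/\epsilon\rfloor$ for the *relevant* probes. A probe is relevant if its interval is disjoint from that of some signal within distance $\epsilon$ of $\mathcal C$.
- If $\mathcal C$ is not strong, the *height*. It is $\lfloor T/\sigma\rfloor$ in the first model and $\lceil T'/\sigma\rceil$ in the second, where $\sigma>0$ may depend on $\mathcal C$.

**Lemma 5.8.** *For large $n$, each cluster has a value of $\sigma$ such that, for all $\nu\in\mathcal C$, the laws of the code under $P_\nu$ and $Q_\nu$ are within $\epsilon$ in total variation.*

**Proof.** Suppose that this fails along a sequence of clusters. Pass to a subsequence on which the cardinality, the number of relevant probes and the property of being strong are constant. We may assume that $E_c\to E_\infty\in[0,\infty]$, and that all the distances and inner products used below converge.

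For a relevant probe, $\Lambda_\pi$ is the difference of the log-likelihood ratios of two paths at bounded distance from $c$. By Lemma 5.4(i) and (5.5), the vector of the $\Lambda_\mu-\Lambda_c$ and the relevant $\Lambda_\pi$ has the same Gaussian limit under $P_c$ and $Q_c$.

If $\mathcal C$ is not strong, Lemma 5.4(ii) allows us to append $\{\Lambda_c-\ell_cK(\theta_c|\bar\theta)\}/\sqrt{1+E_c}$ to this vector. If $E_\infty<\infty$, we may also append $\Lambda_c$. By Le Cam's third lemma, the limits under $P_\nu$ and $Q_\nu$ agree as well, for each $\nu\in\mathcal C$.

If $E_\infty<\infty$, the activity thresholds converge. The limit of the $W_\mu$ and $W_\pi$ is absolutely continuous, because of the uniform noise.

If $E_\infty=\infty$, all points of $\mathcal C$ are active with probability tending to one. The limit of the $W_\mu-W_c$, $\mu\ne c$, and the $W_\pi$ is absolutely continuous. When the height is used, the limit of $T$ is normal with variance one.

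In both cases, for fixed $\sigma$, the discrete law of the code converges in total variation. The limiting joint law of $T$ and the other entries is the same in the two models, and $T$ is absolutely continuous under it.

Almost surely, $\lceil T/\sigma\rceil=\lfloor(T+\sigma)/\sigma\rfloor$. By continuity of translations in $L^1$, the two limit laws of the code are within $\epsilon/2$ for small $\sigma$, for each of the finitely many $\nu$. This is a contradiction. ∎

**Step 6: the kernel.** The *label* of $\mathbf Z_\tau$ is the cluster that contains $\hat\nu$, together with its code. For a label $l$ with non-void code, let $\mathcal A_l$ and $\mathcal B_l$ be the events that this label occurs in the first and in the second model. These are two countable families of disjoint events.

We generate the summaries $\mathbf Z'_\tau$ in order. Given $b=(\mathbf Z_{<\tau},\mathbf Z'_{<\tau})$, let $P^b$ be the null conditional law of $\mathbf Z_\tau$ given $\mathbf Z_{<\tau}$. Define $Q^b$ in the same way in the second model. Put
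$$p_l=P^b[e^{Z^*}\mathbf 1_{\mathcal A_l}],\qquad q_l=Q^b[e^{Z'^*}\mathbf 1_{\mathcal B_l}],\qquad\mathsf k_l=\frac{e^{Z'^*}\mathbf 1_{\mathcal B_l}}{p_l\vee q_l}\,Q^b,$$
with $\mathsf k_l=0$ if the denominator is zero or infinite. Each $\mathsf k_l$ has mass at most one.

Suppose that the cluster of $l$ is not strong. By the definition of the height, there is a number $z$ with $Z^*\ge z$ on $\mathcal A_l$ and $Z'^*\le z$ on $\mathcal B_l$. Thus $P^b(\mathcal A_l)\le e^{-z}p_l$, and
$$P^b(\mathcal A_l)\,\mathsf k_l\le\mathbf 1_{\mathcal B_l}Q^b.$$
Consider the sub-Markov kernel equal to $\mathsf k_l$ on each such $\mathcal A_l$, and to zero elsewhere. It maps $P^b$ to a measure dominated by $Q^b$. Send all its missing mass to the normalized difference of these two measures. The result is a Markov kernel that maps $P^b$ exactly to $Q^b$.

Let $a_\tau$ be the null probability that some strong point of $\tau$ is active. Call $b$ *safe* if the $P^b$-probability of this event is at most $a_\tau/\epsilon$. For safe $b$, modify the kernel on the events $\mathcal A_l$ of strong clusters: use $\mathsf k_l$ there, completed by a multiple of $Q^b$.

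For every $b$, the final kernel maps $P^b$ to within $a_\tau/\epsilon$ of $Q^b$. For safe $b$, it dominates $\mathsf k_l$ on every $\mathcal A_l$. Its values are absolutely continuous with respect to $Q^b$, so the later conditional laws are almost surely well defined.

After the last cell, draw the output from its null conditional law given all the $\mathbf Z'_\tau$. This defines $\mathsf R$.

Let $\mathbb P$ be the joint law of the construction when the input is null. Under $\mathbb P$, the conditional law of $\mathbf Z_\tau$ given $b$ is $P^b$, and $b$ is safe with probability at least $1-\epsilon$. By (5.10), the errors $a_\tau/\epsilon$ add up to at most $\epsilon$. This has two consequences:

- The law of $\mathbf Z'_{<\tau}$ is within $\epsilon$ of its null law.
- Given $(\mathbf Z_{\le\tau},\mathbf Z'_{\le\tau})$, the law of the output is within $\epsilon$ of $Q_0(\,\cdot\mid\mathbf Z'_{\le\tau})$.

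**Step 7: the kernel under an alternative.** Let $\nu\in\mathcal C\subset\tau$ be good. Sums below run over the non-void labels of $\mathcal C$. Let $r_l$ be the $Q_\nu$-probability of the code of $l$, and put
$$\bar p_l=P^b[e^{Z_\nu}\mathbf 1_{\mathcal A_l}],\qquad\bar q_l=Q^b[e^{Z'_\nu}\mathbf 1_{\mathcal B_l}],$$
$$\mathrm{err}=\sum_l|\bar p_l-r_l|,\qquad\mathrm{err}'=\sum_l|\bar q_l-r_l|.$$
Under $e^{Z_\nu}P_0$, the event $\mathcal A_l$ has density $\bar p_l$ with respect to the null law of $\mathbf Z_{<\tau}$. By Lemma 5.6, $\hat\nu\in\mathcal C$ with $P_\nu$-probability at least $1-C\epsilon$. The same statements hold in the second model. Together with (5.7) and Lemmas 5.7 and 5.8, they give
$$P_0[\mathrm{err}]\le C\epsilon,\qquad Q_0[\mathrm{err}']\le C\epsilon,\qquad\sum_lr_l\ge1-C\epsilon.\tag{5.11}$$
For $\tau=\tau_1$ there is no conditioning, and Lemma 5.7 is not needed.

Let $0\le F\le1$ be a function of the output, and put $\bar F=Q_0[F\mid\mathbf Z'_{\le\tau}]$. By (5.7) and Step 6,
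$$\mathsf RP_\nu(F)\ge\mathbb P[e^{Z_\nu}\bar F]-\epsilon.$$
For safe $b$, we have $\mathbb P[e^{Z_\nu}\bar F\mid b]\ge\sum_l\bar p_l\,\mathsf k_l(\bar F)$.

The code determines a number $t_l\ge0$ such that $e^{Z_\nu-Z^*}\in[t_l,e^\epsilon t_l]$ on $\mathcal A_l$, and likewise on $\mathcal B_l$. Hence $t_l(p_l\vee q_l)\le\bar p_l\vee\bar q_l$, and
$$\bar p_l\,\mathsf k_l(\bar F)\ge e^{-\epsilon}\frac{\bar p_l}{\bar p_l\vee\bar q_l}\,Q^b[e^{Z'_\nu}\mathbf 1_{\mathcal B_l}\bar F]\ge e^{-\epsilon}\Big(Q^b[e^{Z'_\nu}\mathbf 1_{\mathcal B_l}\bar F]-|\bar p_l-\bar q_l|\Big).$$
Labels with $\bar p_l=\bar q_l=0$ contribute nothing.

Put $\Xi=\sum_lQ^b[e^{Z'_\nu}\mathbf 1_{\mathcal B_l}\bar F]$. Summing the last inequality over $l$ gives
$$\sum_l\bar p_l\,\mathsf k_l(\bar F)\ge e^{-\epsilon}\big\{(\Xi-\mathrm{err}')_+-\mathrm{err}\big\}.\tag{5.12}$$
Since $\Xi\le1+\mathrm{err}'$, the quantity $(\Xi-\mathrm{err}')_+$ lies in $[0,1]$. It depends only on $\mathbf Z'_{<\tau}$. Integrating over $b$, and using Step 6 and (5.11), we obtain
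$$\mathsf RP_\nu(F)\ge Q_0[\Xi]-C\epsilon=Q_0\big[e^{Z'_\nu}\mathbf 1_{\cup_l\mathcal B_l}F\big]-C\epsilon.$$
The measure $e^{Z'_\nu}\mathbf 1_{\cup_l\mathcal B_l}Q_0$ is dominated by $Q_\nu$. By (5.11), its mass is at least $1-C\epsilon$. Therefore $\mathsf RP_\nu(F)\ge Q_\nu(F)-C\epsilon$ for all $F$, which means that
$$\|\mathsf RP_\nu-Q_\nu\|_{TV}\le C\epsilon.$$

We turn to the probes. If $\nu\in\tau_1$, take $F=1$ in (5.12). With probability at least $1-C\epsilon$, the two first summaries have the same label, and it belongs to $\mathcal C$. Then $|W_\pi-W'_\pi|\le\epsilon$, and so $|\Lambda_\pi-\Lambda'_\pi|\le2\epsilon$, for all relevant probes.

If $\nu\notin\tau_1$, Lemma 5.7 shows that $\mathbf Z_{\tau_1}$ is within $\epsilon$ of its null law. We then use the result for the point $0$, for whose cluster every probe is relevant.

Finally, average $\mathsf R$ over the random choices of Steps 2 and 4. Every signal $\omega$ is within $\epsilon$ of a point $\nu\in\mathcal N$, which is good with probability at least $1-4\epsilon$. The probes disjoint from $I_\omega$ are relevant for the cluster of $\nu$. Both claims now follow from (5.4). ∎

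### 5.4 Proof of necessity in Theorem 3.2 and of Theorem 3.3

Take pairs $(\theta_1,\theta_2)$, depending on $n$, with $\|\theta_2-\theta_1\|\le\delta_n$. Write $K=K(\theta_2|\theta_1)$, and suppose that $x=2nK\to\infty$. Put $\ell=\lceil(\log x)/K\rceil$ and $m=\lfloor n/\ell\rfloor$. Then $\ell=o(n)$ and $m\sim x/(2\log x)$. Both $\sqrt{2\ell K}$ and $\sqrt{2\log m}$ equal $\sqrt{2\log x}+o(1)$.

Let $I$ be uniform among $m$ disjoint intervals of length $\ell$, and consider the problem of identifying it. In a Gaussian model whose jump has length $a$, the Bayes rule selects the interval with the largest sum in the direction of the jump.

The maximum of $m-1$ independent standard normal variables is $\sqrt{2\log m}+o_P(1)$. With $\Phi$ the standard normal distribution function, the optimal probability of success is therefore
$$\Phi\big(a\sqrt\ell-\sqrt{2\ell K}\big)+o(1).$$
By Theorem 3.1, the optimal probability in $\mathcal E_n$ tends to $1/2$. Hence any Gaussian model that is asymptotically equivalent to $\mathcal E_n$ must satisfy
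$$\sqrt{\log x}\,\Big(\frac a{\sqrt{2K}}-1\Big)\longrightarrow0.\tag{5.13}$$
The argument also applies along subsequences.

Suppose that $h$ is regular and (3.1) fails. Along a subsequence, choose pairs for which the expression in (3.1) stays away from zero. The ratio $\|h\|/\sqrt{2K}$ tends to one, so $n\|\theta_2-\theta_1\|^2\to\infty$. Then (5.13) fails. This completes the proof of Theorem 3.2.

If $D\phi$ is Lipschitz, (5.3) gives $\|h_\phi\|/\sqrt{2K}=1+O(\|\theta_2-\theta_1\|)$. So Theorem 3.3(i) follows from Theorem 3.2.

For Theorem 3.3(ii), choose $c>0$ and a subsequence on which $s=c/\sqrt{\log n}$ satisfies $s\|v\|\le\delta_n$. The two ordered pairs formed by $\theta_0$ and $\theta_0+sv$ have the same jump length
$$a=\|\phi_n(\theta_0+sv)-\phi_n(\theta_0)\|.$$
For both pairs, $\log x\sim\log n$. If equivalence held, (5.13) would give
$$\frac{K(\theta_0+sv|\theta_0)}{K(\theta_0|\theta_0+sv)}=1+o(s).$$
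Both rates are of order $s^2$, so this contradicts (3.2). ∎
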